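\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\Sing}{\operatorname{Sing}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\tn}{\mathrm{tiny}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\LL}{\mathcal{L}}

\begin{document}

\title{Fractal singular sets for higher-order polynomial\\
integrals of the calculus of variations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
By a theorem of Clarke and Vinter, minimizers of regular scalar
first-order problems with a polynomial Lagrangian have at most
countably many singular points. We show that this fails for
higher-order problems. For each $d<1$ we construct a scalar autonomous
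polynomial Lagrangian, uniformly convex in the highest derivative, and
an open set of boundary data for which every minimizer has a singular
set of Hausdorff dimension at least $d$. For systems this already
happens at order two. We also prove that, for uniformly convex
polynomial Lagrangians, the dimension is always less than one.
\end{abstract}

\section{Introduction and preliminaries}

We study the minimization of
\begin{equation}\label{Pm}
I[x]=\int_0^T\LL\bigl(t,x,x',\ldots,x^{(m)}\bigr)\,dt \tag{$P_m$}
\end{equation}
among functions $x:[0,T]\to\mathbb R^n$ for which
$x,\ldots,x^{(m-1)}$ are prescribed at both ends. Let $W_m^p$ be the
space of functions with $m$ derivatives in $L^p$. If $\LL$ is
continuous, and convex and superlinear in its last argument, Tonelli's
method gives a minimizer in $W_m^1$. The classical necessary conditions
concern minimizers in $W_m^\infty$. The obstruction to applying them is
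the \emph{singular set}
\[
\Sing(x)=\{t:\ x^{(m)}\text{ is essentially unbounded on every
neighbourhood of }t\}.
\]
Clarke and Vinter \cite{CV85,CV90}, extending a theorem of Tonelli,
proved that for locally Lipschitz $\LL$ this closed set has measure
zero.

For $m=n=1$ much more is known. With $C^\infty$ Lagrangians, every
closed null set is a singular set. This was shown by Ball and Mizel
\cite{BM} and by Davie \cite{Davie}; see also Gratwick \cite{Gratwick}.
In those constructions the set is built into the Lagrangian, which
cannot be done with a polynomial. Indeed, for regular polynomial
Lagrangians Clarke and Vinter \cite{CV86} proved that the singular set
is at most countable, with finitely many accumulation points.
For autonomous first-order problems that satisfy the hypotheses above,
it is empty \cite{CV85}.

For $m>1$, autonomy does not exclude singularities. An example, from
\cite{CV90}, is
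\begin{equation}\label{CVex}
\LL=\varepsilon (x'')^2+\bigl(x^2-(x')^5\bigr)^2(x'')^{22}.
\end{equation}
Cheng and Mizel \cite{CM} (under a state constraint) and Sarychev
\cite{Sarychev} found autonomous second-order problems with a
Lavrentiev gap; see \cite{Ferriero} for higher orders. Conditions that
rule out singular points are given in \cite{CV90,ST,BBM}, and by Sidi
Ammi and Torres \cite{SAT}, who stress how little is understood about
the phenomena peculiar to higher order. Their paper is our starting
point. We ask how irregular a minimizer can be when the Lagrangian is
autonomous, polynomial and uniformly convex in $x^{(m)}$. In all the
polynomial examples that we know of, the singular set is finite.

We prove (Theorem~\ref{main}) that its Hausdorff dimension can be
arbitrarily close to one. This happens for scalar problems of every
order $m\ge10$, and for systems of every order $m\ge2$. The Lagrangians
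have the same form as \eqref{CVex}. The conclusion holds for an open set
of boundary data and for all functions of nearly minimal energy. In the
other direction, Theorem~\ref{upper} bounds the dimension by a number
less than one that depends only on the degree.

Penalizing a high power of the top derivative away from an algebraic
set goes back to Mani\`a \cite{Mania}. As in \cite{Davie}, we exhibit
one function of small energy and prove that all such functions are
singular. The use of oscillating solutions of algebraic differential
equations to recognize integers comes from work on decision problems
\cite{Adler,DL}. The main difficulty here is that no differential
equation is imposed. An admissible function can abandon any equation at
any moment, and at no cost, by continuing as a polynomial of degree
less than $m$.

\section{Outline of the paper and notation}

Our model Lagrangians have the form
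\begin{equation}\label{L0}
\LL_0=|w|^2+P(t,x,\ldots,x^{(m-1)})^2|w|^{2K},\qquad w=x^{(m)}.
\end{equation}
Large values of $w$ are affordable only near $\{P=0\}$. We choose $P$
so that a function staying near this set looks like a smooth step
carrying a very small oscillation. The oscillation must nearly vanish
at five specified instants. This forces the width of the step into a
geometric sequence, and its centre onto a lattice. The vertical spacing
of the lattice slightly exceeds the height of the step. Between two
neighbouring steps, the function must therefore climb the difference by
smaller steps. It needs so many that a fixed proportion of them are
again neighbours, and a Cantor set results.

Section~\ref{scalar} carries this out for $(m,n)=(9,1)$, and
Section~\ref{systems} for $(m,n)=(2,6)$. In Section~\ref{results} we
remove the dependence on $t$ and prove the main results.

Fix an integer $b\ge7$, odd when $m=9$ and even when $m=2$. Put
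\begin{gather*}
\gamma=1/b,\quad \alpha=m-\gamma,\quad M=\alpha-1=a/b,\\
B=2^b,\quad A=B^\alpha,\quad N=B/8,\quad \ell_k=B^{-k},\\
H=\int_{-1}^1(1-s^2)^M ds,\quad R=\frac{(N+1)H}{A-N},\quad \sigma=H+R.
\end{gather*}
Then $a$ is an odd integer, $A$ and $N$ are even integers,
$2M\notin\mathbb Z$, and
\begin{equation}\label{const}
N\sigma+H=AR,\qquad NB^{2\gamma-1}=\tfrac12,\qquad
\tfrac12B^{-2M}\le H/A.
\end{equation}
For the last inequality, use $H>1/2$ when $m=9$ and $H>1$ when $m=2$.

The \emph{step} of radius $\ell$ and centre $(t_*,y_*)$ is the function
\[
t\longmapsto y_*+\int_{t_*}^t\bigl(\ell-(s-t_*)^2/\ell\bigr)_+^M\,ds .
\]
Its total rise is $H\ell^\alpha$. A \emph{site of level $k$} is a point
of $\frac52\ell_k\mathbb Z\times\sigma\ell_k^\alpha\mathbb Z$.

We use a further large integer $\nu$. Relative to a small scale $\ell$,
a quantity is \emph{moderate} if it is $O(\ell^{-c})$, and \emph{tiny}
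if it is $O(\ell^{M\nu-c})$. Here the exponent $c$ \emph{depends only
on $b$}, while the implied constant may depend on $b,\nu,K$. Thus a
moderate quantity times a tiny one is tiny, and a tiny quantity divided
by $\ell^{M\nu}$ is moderate. Only finitely many exponents $c$ occur,
and we fix $\nu$ so that $M\nu-c\ge100$ for all of them. We then set
$\eta=\gamma/(20\nu)$. The integer $K$ is chosen last.

\section{A scalar problem of order nine}\label{scalar}

\subsection{The Lagrangian}

Primes on functions of $t,x,x',\ldots$ denote total derivatives. Write
$f=x'$ and $U=\sgn(f)|f|^{1/M}$, so that $f^b=U^a$.

Let $\mathcal R$ be the ring of quotients $p/q$, where $p,q$ are real
polynomials in $t,x,f,1/f,f',f'',\ldots$ and $q\ge1$ wherever $f\ne0$.
It is closed under differentiation. It contains the reciprocal of each
of its elements that has a positive lower bound. Set
\begin{gather*}
\Delta=\tfrac14(U'^2-2UU''),\qquad u=\Delta^a-1,\\
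\theta=-\tfrac12U'\Delta^{(a-1)/2},\qquad
\lambda=-\tfrac12U''\Delta^{(a-1)/2}.
\end{gather*}
The ring contains $U'/U=f'/(Mf)$, hence $U''/U$, and it contains $U^a$.
By homogeneity, $u,\theta,\lambda\in\mathcal R$. On a step,
\[
U=\ell(1-\theta^2),\qquad \Delta=1,\qquad
\theta=(t-t_*)/\ell,\qquad \lambda=1/\ell .
\]
Next define
\begin{equation}\label{clock}
\begin{gathered}
\Lambda=1+\lambda^{20},\qquad \tau=\lambda^{49}\theta,\qquad
\omega=\pi(1+\lambda^{50})\,\partial_\tau\Omega_\Lambda(\tau),\\
\Omega_\Lambda(\tau)=\tau+\frac1{20\log B}
\log\frac{\Lambda+\tau^2}{1+\tau^2},\\
\tau_0=0,\quad \tau_1=\Lambda,\quad \tau_2=2\Lambda,\quad
\tau_3=\Lambda+\tfrac25\lambda t,\quad
\tau_4=\Lambda+\frac{\lambda x}{\sigma f}.
\end{gathered}
\end{equation}
Since $\frac12\le\partial_\tau\Omega_\Lambda\le2$, both $\omega$ and
$1/\omega$ belong to $\mathcal R$. The oscillation is described by
\[
S=u/f^\nu,\qquad Z=S'/\omega,\qquad E=Z'+\omega S,\qquad \zeta=Z+\ii S .
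\]
These satisfy, identically,
\begin{equation}\label{rot}
\zeta'=\ii\omega\zeta+E.
\end{equation}
Finally, put
\begin{gather}
G_0=\theta^2+\Lambda(|\zeta|^2-1)^2+
\sum_{j=0}^4\frac{\Lambda S^2}{1+\Lambda(\tau-\tau_j)^2},\label{G0}\\
G_1=G_0+f^{-2\nu}\bigl(E^2+(E')^2+(E'')^2\bigr),\qquad
G=G_1+f^{-6\nu}(E''')^2.\nonumber
\end{gather}
The function $G\in\mathcal R$ depends only on the jet
$(t,x,\ldots,x^{(8)})$. We call $\{f\neq0,\ G\le301\}$ the \emph{tube}.
Write $G-300=p/q$ as in the definition of $\mathcal R$. Choose $N_0\ge1$
so that $P=f^{N_0}p$ is a polynomial in the jet. Then
\begin{equation}\label{Pprop}
P=0\ \text{ where } G=300,\qquad |P|\ge|f|^{N_0}\ \text{ outside the tube}.
\end{equation}
This is the polynomial used in \eqref{L0}.

\begin{lemma}\label{tube}
At a jet in the tube with $|U|$ small, $u$ and $U''',\ldots,U^{(7)}$
are tiny relative to $|U|$. Moreover $U'=O(1)$, $U''=O(1/|U|)$, and
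\begin{equation}\label{fbound}
|f^{(j)}|\le C|U|^{M-j},\qquad 0\le j\le7.
\end{equation}
For a jet of one order higher with $E^{(4)}$ moderate, \eqref{fbound}
also holds for $j=8$.
\end{lemma}

\begin{proof}
In the tube $\theta,\zeta,E,\ldots,E'''$ are bounded. Hence $u=f^\nu S$
and $\Delta-1$ are tiny. The definitions of $\theta$ and $\Delta$ now
give the bounds on $U'$ and $U''$.

Let $1\le j\le5$, and suppose that $U^{(l)}$ is tiny for
$3\le l\le j+1$. By \eqref{rot}, $S^{(j)}$ is a polynomial in $S$, $Z$,
the derivatives of $\omega$ of order at most $j-1$, and those of $E$ of
order at most $j-2$. These derivatives of $\omega$ involve only
$U,\ldots,U^{(j+1)}$ and do not depend on $\nu$. Thus $S^{(j)}$ is
moderate, so $u^{(j)}$ and $\Delta^{(j)}$ are tiny. Differentiating
$\Delta'=-\frac12UU'''$ a total of $j-1$ times shows that $U^{(j+2)}$
is tiny. If $E^{(4)}$ is moderate, the argument also works for $j=6$.
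The resulting bounds $|U^{(l)}|\le C|U|^{1-l}$ give \eqref{fbound}.
\end{proof}

\subsection{Recognition of the sites}

Consider a step of small radius $\ell$ with $|t_*|,|y_*|\le1$, and an
interval $J$ with $t_*\in J\subset\{|t-t_*|\le\ell-\ell^2\}$. We say
that $x$ \emph{shadows} the step on $J$ if $x,f,\theta,\lambda$ differ
there by tiny amounts from their values on the step, and
\[
\zeta(t)=\zeta(t_*)\exp\Bigl(\ii\int_{t_*}^t\omega\Bigr)+\tn .
\]
A \emph{tube time} is a time at which the jet of $x$ lies in the tube.

\begin{lemma}\label{arith}
Suppose that $x$ shadows the step on $J$.
\begin{enumerate}
\item[(i)] Let $J=[t_*-\ell^2,t_*+\ell^2]$, and let every point of $J$
be at a tiny distance from a tube time. Then
$\ell=\ell_k(1+O(\ell^{10}))$ for some $k$, and $(t_*,y_*)$ is within
$O(\ell^{10})$ of a site of level $k$.
\item[(ii)] Let $\ell=\ell_k$ with $k$ large, let $(t_*,y_*)$ be a site
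of level $k$, and let $\zeta(t_*)=1$. Then $G_0\le210$ on $J$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\bar\Lambda=1+\ell^{-20}$, $\Omega=\Omega_{\bar\Lambda}$,
$\bar\tau=\ell^{-50}(t-t_*)$, and
\[
(\bar\tau_0,\ldots,\bar\tau_4)=\Bigl(0,\ \bar\Lambda,\ 2\bar\Lambda,\
\bar\Lambda+\frac{2t_*}{5\ell},\
\bar\Lambda+\frac{y_*}{\sigma\ell^\alpha}\Bigr).
\]
In the window $|\bar\tau|\le3\bar\Lambda$ we have $t-t_*=O(\ell^{30})$,
$x=y_*+O(\ell^{\alpha+29})$ and $f=\ell^M(1+O(\ell^{58}))$. Also
$\bar\Lambda/2\le\bar\tau_j\le2\bar\Lambda$ for $j\ge1$. So the
following hold in the window, with errors $O(\ell^{20})$:
\begin{equation}\label{phase}
\begin{gathered}
\tau\simeq\bar\tau,\qquad \tau_j\simeq\bar\tau_j,\qquad
\int_{t_*}^t\omega\simeq\pi\bigl(\Omega(\bar\tau)-\Omega(0)\bigr),\\
\Omega(0)\simeq\log_B(1/\ell),\qquad
\Omega(\bar\tau_j)\simeq\bar\tau_j\quad(j\ge1).
\end{gathered}
\end{equation}

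(i) For each $j$ take a tube time at which $\bar\tau-\bar\tau_j$ is
tiny. There $G_0\le301$ gives $|\zeta|=1+O(\ell^{10})$ and
$S=O(\ell^{10})$. Hence there is a real $\phi$ such that
\[
\phi+\Omega(\bar\tau_j)\in\mathbb Z+O(\ell^{10}),\qquad 0\le j\le4.
\]
The cases $j=1,2$ show that $\phi$ and $\bar\Lambda$ are within
$O(\ell^{10})$ of integers. The other three cases show the same for
$\log_B(1/\ell)$, $2t_*/(5\ell)$ and $y_*/(\sigma\ell^\alpha)$. Since
$t_*$ and $y_*$ are bounded, (i) follows.

(ii) Here $|\zeta|=1+\tn$, and each $\Omega(\bar\tau_j)-\Omega(0)$ is
within $O(\ell^{20})$ of an integer. In the window, \eqref{phase} gives
$|S|\le2\pi|\tau-\tau_j|+O(\ell^{20})$. So each of the five fractions
in \eqref{G0} is at most $4\pi^2+o(1)<40$. Outside the window,
$\lambda x/f=O(\ell^{-17})$ implies $|\tau-\tau_j|\ge1$ for all $j$, and
each fraction is at most $2$. The two other terms of $G_0$ add up to at
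most $1+o(1)$.
\end{proof}

\subsection{Excursions from the tube}

We call $x\in W_m^2(J)$ \emph{low} if $J\subset[-1,1]$ is a compact
interval whose endpoints are tube times, $|x|\le1$, and
$\int_J\LL_0\le1$. A \emph{pause} is a component of the complement in
$J$ of the closure of the set of tube times. An endpoint of a pause is
either a tube time or a zero of $f$. In the second case
$f,\ldots,f^{(7)}$ all vanish there, by \eqref{fbound}.

During a pause $f$ will be almost a polynomial. The next lemma prevents
such a polynomial from joining one step to another.

\begin{lemma}\label{contact}
Let $p$ be a nonconstant polynomial of degree at most $7$. Call $s_0$ a
\emph{contact point} if $(s-s_0)^7$ divides $qp'-Mq'p$ for some nonzero
polynomial $q$ of degree at most $2$. Then $p$ has at most one contact
point.
\end{lemma}

\begin{proof}
Suppose that $s_1\ne s_2$ are contact points, with polynomials
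$q_1,q_2$, and put $r_j=q_jp'-Mq_j'p$. Neither $q_j$ is constant, since
$p'\ne0$ has degree at most $6$. No nonzero rational function $h$
satisfies $q_jh'=Mq_j'h$. Indeed, the residues of $h'/h$ are integers,
while those of $Mq_j'/q_j$ are $M$ or $2M$. In particular $r_j\neq0$.

As $\deg r_j\le8$, the polynomials $r_1,r_2$ are not proportional.
Therefore $W=q_1q_2'-q_2q_1'$, which has degree at most $2$, is nonzero.
For $h_1=q_2r_1/W$ and $h_2=q_1r_2/W$ we have
\[
h_1-h_2=Mp,\qquad \frac{q_2'}{q_2}h_1-\frac{q_1'}{q_1}h_2=p'.
\]
It follows that
\[
W^2\Bigl(h_1'-M\frac{q_2'}{q_2}h_1\Bigr)
=W^2\Bigl(h_2'-M\frac{q_1'}{q_1}h_2\Bigr).
\]
The left side equals $W(q_2r_1)'-W'q_2r_1-MWq_2'r_1$. This is a
polynomial of degree at most $11$, divisible by $(s-s_1)^6$. Likewise
the right side is divisible by $(s-s_2)^6$. Both sides therefore
vanish. Then $h_1=0$, which contradicts $r_1\ne0$.
\end{proof}

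\begin{lemma}\label{pause}
If $K$ is large enough, the following hold for pauses $\Pi=(t_1,t_2)$
of low functions. Put $\rho=\max(|U(t_1)|,|U(t_2)|)$.
\begin{enumerate}
\item[(i)] $\osc_\Pi f^{(7)}\le C|\Pi|^{1-\eta}$.
\item[(ii)] Along any sequence of low functions and pauses with
$\rho\to0$ and $|\Pi|=O(\rho)$, we have $|\Pi|=o(\rho)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\beta>0$ be the oscillation. On some subinterval $\Pi'$ we have
$|f^{(7)}|\ge\beta/4$ and $\int_{\Pi'}|w|\ge\beta/4$. The standard
sublevel estimate gives
\[
|\{t\in\Pi':|f|\le\varepsilon\}|\le C(\varepsilon/\beta)^{1/7}.
\]
(Take the divided difference of $f$ at eight points of this set,
separated by at least an eighth of its measure.) Choose
$\varepsilon=c_0\beta^{15}$, with $c_0$ so small that the measure is at
most $\beta^2/64$. Since $\int w^2\le1$, this set contributes at most
$\beta/8$ to $\int_{\Pi'}|w|$. On its complement, \eqref{Pprop} and
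H\"older's inequality give
\[
\beta/8\le(c_0\beta^{15})^{-N_0/K}|\Pi|^{1-1/(2K)}.
\]
For large $K$ this implies (i).

(ii) Otherwise $|\Pi|/\rho\to s_1\in(0,\infty)$ along a subsequence.
Set
\[
F(s)=\rho^{-M}f(t_1+\rho s),\qquad V(s)=\rho^{-1}U(t_1+\rho s).
\]
By \eqref{fbound}, $F,\ldots,F^{(7)}$ are bounded at the endpoints. By
(i), the oscillation of $F^{(7)}$ is $O(\rho^{\gamma-\eta})$. So a
subsequence converges in $C^7$ to a polynomial $p$ of degree at most $7$.
At one endpoint $|V|=1$ and $V'^2-2VV''\to4$, so $p$ is not constant.

We claim that both $0$ and $s_1$ are contact points. If $f$ vanishes at
the corresponding endpoint along a subsequence, then $p$ vanishes there
with seven derivatives, and the claim is clear. Otherwise the identity
$VF'-MV'F=0$ holds there together with six derivatives. By
Lemma~\ref{tube}, $V^{(j)}=o(|V|)$ there for $3\le j\le7$. Divide by
$|V|+|V'|+|V''|$, evaluated at that endpoint, and pass to a limit. The
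normalized jet of $V$ tends to that of a nonzero polynomial of degree at
most $2$. This proves the claim and contradicts Lemma~\ref{contact}.
\end{proof}

\subsection{Propagation to smaller scales}

We say that $x$ \emph{visits} a site $(t_*,y_*)$ of level $k$ at the
tube time $t$ if
\[
|t-t_*|+|x(t)-y_*|+|U(t)-\ell_k|+|\theta(t)|<\ell_k^9 .
\]
A \emph{link of level $k$} is a low function that visits, at the two
ends of its interval, sites of level $k$ whose abscissae differ by
$\frac52\ell_k$.

\begin{proposition}\label{links}
For all large $k$, every link of level $k$ restricts to links of level
$k+1$ on $B/32$ intervals with disjoint interiors. Moreover, the
infimum of $\|w\|_\infty$ over links of level $k$ tends to infinity
with $k$.
\end{proposition}

\begin{corollary}\label{dim}
Every link of sufficiently large level satisfies
$\dim_H\Sing(x)\ge1-5/b$.
\end{corollary}

\begin{proof}[Proof of Proposition~\ref{links}]
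It suffices to prove both conclusions along a subsequence of an
arbitrary sequence of links with $k\to\infty$. We omit the index of the
sequence. Let $t_0$ be the abscissa of the left site, and put
$V_k(s)=U(t_0+\ell_ks)/\ell_k$. The domains of these functions converge
to $[0,\frac52]$. By \eqref{fbound} at the left end and $\int w^2\le1$,
we have $U\to0$ uniformly.

\emph{Step 1: the limiting shape.} Fix $\varepsilon>0$. We claim that,
uniformly on the set $\{\varepsilon\le|V_k|\le1/\varepsilon\}$,
\begin{equation}\label{soft}
|V_k'|\le C,\qquad V_k'^2-2V_kV_k''\to4,\qquad V_k'''\to0,
\end{equation}
with $C$ independent of $\varepsilon$. We also claim that the pauses
meeting this set have length $o(\ell_k)$.

At tube times, \eqref{soft} follows from Lemma~\ref{tube}. Consider
pauses $\Pi$ that meet the set. If $\rho=o(\ell_k)$ along a
subsequence, then Taylor's formula and Lemma~\ref{pause}(i) give
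\[
\sup_\Pi|f|\le C\sum_{j=0}^7\rho^{M-j}\ell_k^j+C\ell_k^{8-\eta}
=o(\ell_k^M),
\]
which is impossible. Thus $|\Pi|=O(\rho)$, and so $|\Pi|=o(\rho)$ by
Lemma~\ref{pause}(ii). Each $\rho^{j-M}f^{(j)}$, $j\le7$, then
oscillates by $o(1)$ on $\Pi$. Hence $\rho$ is comparable to $\ell_k$,
and \eqref{soft} extends from the endpoints to all of $\Pi$. Both
claims follow.

Consequently a subsequence of $V_k$ converges uniformly to a continuous
function $V$, and locally in $C^2$ where $V\neq0$. On each component of
$\{V\neq0\}$, the limit is a polynomial of degree at most $2$ with
$V'^2-2VV''=4$. The two visits give
\[
V=1-s^2\ \text{ on }[0,1],\qquad
V=1-(s-\tfrac52)^2\ \text{ on }[\tfrac32,\tfrac52].
\]
Every other component is an interval
$(s_0-\delta,s_0+\delta)\subset(1,\frac32)$ on which
$V=\pm(\delta-(s-s_0)^2/\delta)$. We call it a positive or negative
\emph{arch} of radius $\delta$.

If $\|w\|_\infty$ stayed bounded along a subsequence, then $(1-s^2)^M$
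would be a polynomial on $[0,1]$. This proves the second conclusion.

\emph{Step 2: a positive arch yields a visit.} Fix a positive arch.
Near its top choose $t_*$ with $U'(t_*)=0$. Put $y_*=x(t_*)$ and
$\ell=U(t_*)=(\delta+o(1))\ell_k$. Let $\Pi$ be a pause meeting
$J_*=[t_*-\ell^2,t_*+\ell^2]$. By Step 1, it lies within $o(\ell)$ of
$t_*$.

Let $\Phi(U,U',U'')$ be the seventh derivative of
$(U+U's+\frac12U''s^2)^M$ at $s=0$. At both ends of $\Pi$ we have
$f^{(7)}=\Phi+\tn$, by Lemma~\ref{tube}. On $\Pi$,
\[
(U/\ell,\ U',\ \ell U'',\ \ell^2U''')\to(1,0,-2,0),
\]
and therefore $\Phi'=\ell^{-\gamma}\bigl(8!\binom M4+o(1)\bigr)$. Since
$\binom M4\ne0$, Lemma~\ref{pause}(i) gives
\[
\ell^{-\gamma}|\Pi|\le C|\Pi|^{1-\eta}+\tn .
\]
As $\gamma/\eta=20\nu$, the length $|\Pi|$ is tiny.

The functions $U,\ldots,U^{(7)}$ are moderate on $\Pi$. So $u$ and
$U''',\ldots,U^{(6)}$, which are tiny at the endpoints, are tiny
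throughout. Then $u',u'',u'''$ are tiny, and $S,\ldots,S'''$ and $E'$
are moderate. Since $E$ is tiny at the endpoints, it too is tiny
throughout $\Pi$.

Thus $U'''$ and $E$ are tiny on all of $J_*$, and
$U''(t_*)=-2/\ell+\tn$. Integrating, and using \eqref{rot}, we see that
$x$ shadows on $J_*$ the step of radius $\ell$ and centre $(t_*,y_*)$.
By Lemma~\ref{arith}(i), $\delta=B^{-j}$ for some integer $j\ge1$, and
$x$ visits a site of level $k+j$ at a tube time near $t_*$. In
particular $s_0\in\frac52B^{-j}\mathbb Z$.

\emph{Step 3: counting.} The difference between the ordinates of the
two original sites, divided by $\ell_k^\alpha$, lies in
$\sigma\mathbb Z$. Since $\alpha<9$, it converges to
\[
H+\int_1^{3/2}\sgn(V)|V|^M\,ds .
\]
The integral has absolute value at most $H\sum\delta^\alpha<H$, because
the radii of the arches add up to at most $1/4$. The limit is therefore
positive, and so at least $\sigma$. Hence
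\[
\int_1^{3/2}V_+^M\,ds\ge R>(N+1)H/A.
\]
By \eqref{const}, the arches of radius at most $B^{-2}$ contribute at
most $H/A$ in total. Each positive arch of radius $B^{-1}$ contributes
$H/A$, so there are at least $N$ of these.

Their centres lie among at most $B/5+1$ consecutive points of
$\frac52B^{-1}\mathbb Z$. The number of pairs of neighbouring points
that are both occupied is then at least
\[
2N-B/5-2=B/20-2\ge B/32 .
\]
For large $k$, the corresponding visits bound the required links.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{dim}]
Iteration gives nested families of closed intervals. Those of level $k$
have disjoint interiors and lengths between $2\ell_k$ and $3\ell_k$, and
each contains $B/32$ intervals of the next family. By the second
conclusion of the proposition, the limit set lies in $\Sing(x)$.
Dividing mass equally at each stage gives a probability measure on the
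limit set. An interval of length $\ell_k$ has mass at most
$C(B/32)^{-k}=C\ell_k^{1-5/b}$. The mass distribution principle
completes the proof.
\end{proof}

\subsection{A link of small energy}

\begin{lemma}\label{block}
Let $(t_*,y_*)\in[-\frac12,\frac12]^2$ be a site of large level $k$, and
put $\ell=\ell_k$. There is a function $x\in W_m^\infty(\mathbb R)$ with
$\int\LL_0\le C\ell^{1-2\gamma}$ that agrees with the step of this radius
and centre for $|t-t_*|\ge1.01\ell$. It is smooth near $t_*$, and at
$t_*$ it has $x=y_*$, $U=\ell$, $\theta=0$ and $G=300$.
\end{lemma}

\begin{proof}
Consider the equation
\begin{equation}\label{ode}
E'''=f^{3\nu}\sqrt{300-G_1}.
\end{equation}
The quantities $Z,E,E',E'',E'''$ are affine in their highest
derivatives, which are $U''',\ldots,U^{(7)}$ respectively. The
coefficient is always $-a\Delta^{a-1}U/(2\omega f^\nu)$. Thus
\eqref{ode} is a smooth eighth-order equation for $x$, solvable for the
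highest derivative where $U,\Delta>0$ and $G_1<300$. For the same reason
we may prescribe at $t_*$
\[
x=y_*,\quad U=\ell,\quad U'=0,\quad U''=-2/\ell,\quad Z=1,\quad
E=E'=E''=0.
\]
Then $\zeta(t_*)=1$ and $G_1(t_*)=0$. Along the solution $G=300$, so
$P=0$.

Take an interval about $t_*$, inside $\{|t-t_*|\le\ell-\ell^2\}$, on
which the solution exists and satisfies $\ell^2\le U\le2\ell$ and
$G_1\le250$. By Lemma~\ref{tube}, $U'''$ is tiny there relative to
$\ell$. By \eqref{ode}, $E^{(j)}=O(\ell^{3M\nu})$ for $j\le3$, and so
$f^{-\nu}E^{(j)}=o(1)$. The solution therefore shadows the step, and
Lemma~\ref{arith}(ii) gives $G_1\le211$. Also
$\frac32\ell^2\le U\le\frac32\ell$, and the jet stays in a compact part
of the domain of the equation. By continuation, the solution exists
with these bounds on all of $\{|t-t_*|\le\ell-\ell^2\}$.

By \eqref{rot} and Lemma~\ref{tube}, $G_0'$ is moderate. So is
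\[
(f^{-\nu}E^{(j)})'=f^{-\nu}E^{(j+1)}-\nu(f'/f)f^{-\nu}E^{(j)},
\qquad j\le2.
\]
Differentiating \eqref{ode} shows that $E^{(4)}$ is moderate. Hence
$|w|\le CU^{-\gamma}$ by Lemma~\ref{tube}, and
$\int w^2\le C\ell^{1-2\gamma}$.

At $t=t_*\pm(\ell-\ell^2)$, the $j$th derivative of
$x-(y_*\pm\frac12H\ell^\alpha)$ is $O(\ell^{2(\alpha-j)})$ for
$0\le j<m$. Join these jets to the required constants at
$t_*\pm1.01\ell$ by Hermite interpolation. The two added pieces have
$w=O(\ell^{1-2\gamma})$ and bounded jets, so their energy is $O(\ell)$.
\end{proof}

\begin{proposition}\label{cheap}
For large $k$ there is a link $g$ of level $k$ on $[0,\frac52\ell_k]$
with $\int\LL_0\le C\ell_k^{1-2\gamma}$. It is smooth near both
endpoints, where $G=300$. Its jet at $0$ tends to zero as $k\to\infty$.
\end{proposition}

\begin{proof}
Call the function of Lemma~\ref{block} a \emph{block}, and call
$[t_*-1.01\ell,t_*+1.01\ell]$ its base. Call two sites $(t,y)$ and
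$(t+\frac52\ell_j,y+\sigma\ell_j^\alpha)$ of level $j$ a \emph{pair}.
The bases of their blocks leave a gap of length $0.48\ell_j$. In this
gap place the bases of $N+1$ blocks of level $j+1$, with consecutive
abscissae and with ordinates
\[
y+\tfrac12\sigma\ell_j^\alpha+l\sigma\ell_{j+1}^\alpha,\qquad
l=-N/2,\ldots,N/2.
\]
They fit because $(\frac52N+5)/B<0.48$. Their centres are sites because
$A$ is even, and they form $N$ new pairs. Start with the pair of level
$k$ whose left site is $(0,0)$, and repeat indefinitely.

Let $g(0)=0$, and let $g'$ be the sum of the derivatives of all the
blocks. The bases are disjoint. By \eqref{const}, the total energy of
the blocks is at most
\[
C\sum_{j\ge0}N^j\ell_{k+j}^{1-2\gamma}\le C\ell_k^{1-2\gamma}.
\]
So $g\in W_m^2$, and $g^{(m)}=0$ almost everywhere off the bases.

The total rise of all blocks descending from a pair of level $j$ is
\[
\ell_j^\alpha\sum_{l\ge1}(N+1)N^{l-1}HA^{-l}=R\ell_j^\alpha .
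\]
This is exactly the difference in height across the gap. Moreover, by
$N\sigma+H=AR$, the first inserted block starts at the height where the
left block of the pair ends. By induction on the level, $g$ coincides
with every block on its base. The assertions follow.
\end{proof}

\section{A second-order system}\label{systems}

Now let $m=2$, so that $M=1-\gamma$ and $b$ is even. The six real
unknowns are $x,x_1,x_2,x_3\in\mathbb R$ and $z\in\mathbb C$, and $w$ is
the vector of all their second derivatives. Keep $f=x'$ and
$U=\sgn(f)|f|^{1/M}$, and put
\[
r=-\frac{2\alpha x_1}f,\quad \theta=\frac{x_1'}f,\quad
\lambda=(1-\theta^2)r^{a-1}f^{-b},\quad \zeta=\Lambda^{10}z,\quad
S=\operatorname{Im}\zeta .
\]
With the definitions \eqref{clock} and \eqref{G0}, set
\begin{multline*}
G=G_0+f^{-2\nu}\Bigl[(r^af^{-b}-1)^2+(x_2-rf\theta)^2\\
+\bigl(x_2'-f(1-(1+2\alpha)\theta^2)\bigr)^2
+|z'-\ii\omega z|^2+x_3^2\Bigr].
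\end{multline*}
Define the tube, $P$, $\LL_0$, low functions, pauses, visits and links as
before. A step is extended, for $|t-t_*|<\ell$, by
\[
x_1=-U^\alpha/(2\alpha),\qquad x_2=U^\alpha(t-t_*)/\ell .
\]
Then $r=U$, $\theta=(t-t_*)/\ell$, $\lambda=1/\ell$, and the first three
squares in the bracket vanish.

\begin{proposition}\label{vector}
For large $K$, Proposition~\ref{links}, Corollary~\ref{dim} and
Proposition~\ref{cheap} hold for this system.
\end{proposition}

\begin{proof}
Lemma~\ref{arith}, the counting in Step 3, the proof of
Corollary~\ref{dim} and the assembly of blocks apply unchanged. We must
replace Steps 1 and 2, and Lemma~\ref{block}.

Write $\xi=(x_1,x_2)$. In the tube, with $|U|$ small, $\theta$ and
$\zeta$ are bounded. Relative to $|U|$ we have
\begin{equation}\label{rel}
\begin{gathered}
\xi=|f|^{1/M}\bigl(-f/(2\alpha),\,x_1'\bigr)+\tn,\\
\xi'=f\bigl(\theta,\,1-(1+2\alpha)\theta^2\bigr)+\tn,\qquad
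z'=\ii\omega z+\tn .
\end{gathered}
\end{equation}
On a pause, $\osc_\Pi f\le C|\Pi|^{1-\eta}$. This follows as in
Lemma~\ref{pause}(i), and no sublevel estimate is needed.

Suppose that $\rho\to0$ and $|\Pi|=O(\rho)$. Then $|U|=(1+o(1))\rho$ on
$\Pi$. By \eqref{Pprop} and H\"older's inequality, for large $K$,
\begin{equation}\label{wint}
\int_\Pi|w|\le C\rho^{-\eta}|\Pi|^{1-\eta}=o(\rho^M).
\end{equation}
The vector $(\theta,1-(1+2\alpha)\theta^2)$ never vanishes. So the
increment of $\xi$ across $\Pi$ has length at least $\rho^M|\Pi|/C$. By
the first relation in \eqref{rel}, applied at both endpoints, this
length is at most $C\rho\int_\Pi|w|+\tn$. Hence
\[
\rho^M|\Pi|\le C\rho^{1-\eta}|\Pi|^{1-\eta}+\tn,
\]
and $|\Pi|$ is tiny. Since $\eta\nu\le1$, the integral in \eqref{wint}
is tiny too. Therefore \eqref{rel} holds throughout $\Pi$.

Now take a sequence of links with $k\to\infty$. On pauses with
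$\rho=o(\ell_k)$ we have $f=o(\ell_k^M)$. Thus \eqref{rel} holds
wherever $\varepsilon\le|V_k|\le1/\varepsilon$, and every such time is
at a tiny distance from a tube time. There the $C^1$ functions
\[
v=|2\alpha x_1|^{1/\alpha},\qquad \vartheta=-x_2/(2\alpha x_1)
\]
differ by tiny amounts from $|U|$ and $\theta$. By \eqref{rel},
\begin{equation}\label{sys}
v'=-2\vartheta+\tn,\qquad \vartheta'=(1-\vartheta^2)/v+\tn .
\end{equation}
Without the errors, this system has the first integral
$(1-\vartheta^2)/v$. Its solutions $v$ are polynomials of degree at most
$2$ with $v'^2-2vv''=4$. Since $\vartheta$ is bounded, rescaling gives
the limiting shape of Step 1. At the top of a positive arch, choose
$t_*$ with $\vartheta(t_*)=0$ and put $\ell=v(t_*)$. Gronwall's
inequality for \eqref{sys}, together with the last relation in
\eqref{rel}, shows that the step is shadowed on $|t-t_*|\le\ell^2$.
Lemma~\ref{arith}(i) now gives the conclusion of Step 2.

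To construct a block, use the extended step on $|t-t_*|\le\ell-\ell^2$,
together with
\[
z=\Lambda^{-10}\exp\Bigl(\ii\int_{t_*}^t\omega\Bigr),\qquad
x_3=f^\nu\sqrt{300-G_0}.
\]
Lemma~\ref{arith}(ii) gives $G_0\le210$, and by construction $G=300$.
The functions $z,x_3$ and their first two derivatives are
$O(\ell^{100})$. The other second derivatives are $O(U^{-\gamma})$.
Finish by Hermite interpolation as in Lemma~\ref{block}, bringing the
five additional components to zero.
\end{proof}

\section{Main results}\label{results}

\subsection{Large singular sets for autonomous problems}

\begin{theorem}\label{main}
Let $d<1$. Suppose that $m\ge10$ and $n\ge1$, or that $m\ge2$ and
$n\ge7$. There are a real polynomial $Q$, an integer $K\ge1$, numbers
$T,e>0$, and a nonempty open set of boundary data with the following
property. For the Lagrangian
\begin{equation}\label{final}
\LL=|x^{(m)}|^2+Q\bigl(x,x',\ldots,x^{(m-1)}\bigr)^2\,|x^{(m)}|^{2K}
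\end{equation}
and any of these data:
\begin{enumerate}
\item[(i)] the minimum in \eqref{Pm} is attained and is less than $e/2$;
\item[(ii)] every admissible $x$ with $I[x]\le e$, and in particular
every minimizer, satisfies $\dim_H\Sing(x)\ge d$.
\end{enumerate}
\end{theorem}

\begin{corollary}
For $d>0$ these problems have a Lavrentiev gap. The gap persists when
$W_m^\infty$ is enlarged to the class of all functions whose singular
set has dimension less than $d$.
\end{corollary}

\begin{remark}
The Lagrangian \eqref{final} is uniformly convex in $x^{(m)}$, and
$|\partial\LL/\partial x^{(m)}|\ge2|x^{(m)}|$. So coercivity of this
partial derivative, in the usual sense, does not even make the singular
set countable. The regularity condition of \cite{SAT} requires in
particular that the derivative never vanish. That cannot hold globally
for a Lagrangian coercive in $x^{(m)}$.
\end{remark}

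\begin{proof}[Proof of Theorem~\ref{main}]
Choose $b$ with $1-5/b\ge d$. We denote the new independent variable by
$s$, differentiation in $s$ by a dot, and the new unknown by $X$.

For $(m,n)=(10,1)$, start from Section~\ref{scalar} and substitute
\[
t=X,\qquad x=\dot X-1,\qquad \frac d{dt}=\frac1{\dot X}\frac d{ds}.
\]
After multiplication by a power of $\dot X$, the function $P$ becomes a
polynomial $Q$ in $X,\ldots,X^{(9)}$. The derivative $X^{(10)}$ equals
$(1+x)^9x^{(9)}$ plus a polynomial in $x,\ldots,x^{(8)}$. Hence $1+\LL$
and $1+\LL_0$ are comparable as long as $(X,\ldots,X^{(9)})$ stays in a
fixed small neighbourhood $\mathcal O$ of $(0,1,0,\ldots,0)$. Let $g$ be
the link of Proposition~\ref{cheap}. Solve $\dot X_g=1+g(X_g)$,
$X_g(0)=0$, up to the time $T$ at which $X_g=\frac52\ell_k$.

For $(m,n)=(2,7)$, start from Section~\ref{systems}. Take $t=X_0$ as a
seventh unknown, so that $d/dt=\dot X_0^{-1}d/ds$, and clear the
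denominators in $P$ to obtain $Q$. Let $\mathcal O$ be a small
neighbourhood of the first-order jet with $\dot X_0=1$ and all other
entries zero. There $|w|\le C|\ddot X|$, so $\LL_0\le C\LL$. Put
$X_g(s)=(s,g(s))$ and $T=\frac52\ell_k$. Along $X_g$ we have
$\LL=\LL_0$.

In both cases $T\to0$ and $I[X_g]\to0$ as $k\to\infty$. There is also a
constant $C_1$, independent of $k$, such that
\[
\int\LL_0\,dt\le C_1(T+I[X])
\]
whenever the jet of $X$ stays in $\mathcal O$. Set $e=1/(2C_1)$ and fix
$k$ large.

Suppose that $I[X]\le e$ and that the boundary data of $X$ are close to
those of $X_g$. Since $\int|X^{(m)}|\le\sqrt{eT}$, the jet stays in
$\mathcal O$. So $s\mapsto t$ is bi-Lipschitz, and the transformed
function has $\int\LL_0\le1$. Its endpoints are visits, because $G<301$
and the inequality defining a visit are open conditions. It is
therefore a link of level $k$. Each of its singular points corresponds
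to a singular point of $X$. Thus Corollary~\ref{dim} and
Proposition~\ref{vector} give (ii).

For larger $m$ and $n$, let $(m_0,n_0)$ be the relevant basic case.
Apply $Q$ to the first $n_0$ components of $X^{(m-m_0)}$ and their
derivatives. The energy of these components in the basic problem is at
most $I[X]$, so (ii) persists. As comparison function, integrate $X_g$ a
total of $m-m_0$ times and add zero components.

Finally, the comparison function has energy less than $e/2$ and is
smooth near both endpoints. Any sufficiently close boundary data can be
met by a small smooth perturbation supported there, and the energy
remains less than $e/2$. Tonelli's existence theorem gives (i).
\end{proof}

\subsection{The dimension is always less than one}

\begin{theorem}\label{upper}
Let $m,n\ge1$. Let $\LL$ be a polynomial of degree $q$ in $w=x^{(m)}$,
with $\LL_{ww}\ge\mu\operatorname{Id}$ for some $\mu>0$. Then every
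minimizer of \eqref{Pm} satisfies
\[
\dim_H\Sing(x)\le1-2/q^3 .
\]
\end{theorem}

The proof makes quantitative the method of auxiliary problems of
\cite{CV85,CV90}.

\begin{proof}
Write $y=(x,\ldots,x^{(m-1)})$. For bounded $y$ we have
$\LL\ge\frac\mu4|w|^2-C$, so $w\in L^2$. Let $J$ be an interval of small
length $h$, and put $\beta=h^{-1/q^3}$. We claim that $w$ is bounded on
$J$ whenever
\begin{equation}\label{small}
\int_J|w|^2\le h\beta^2 .
\end{equation}
To deduce the theorem, cover $[0,T]$ by relatively open intervals of
length $h$ with bounded overlap. At most $Ch^{-1+2/q^3}$ of them violate
\eqref{small}, and these cover $\Sing(x)$.

To prove the claim, set $\varrho=\beta^{q^2/2}$, so that
$h\varrho^q=h^{1/2}$. Consider the Hermite polynomial with the boundary
data of $x$ on $J$. Its $m$th derivative $w_0$ is the orthogonal
projection of $w$ onto the polynomials of degree less than $m$. Hence
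$|w_0|\le C\beta<\varrho/2$.

Let $\bar x$ minimize the integral on $J$ with the same data, under the
constraint $|\bar w|\le\varrho$. Its lower derivatives $\bar y$ stay in a
fixed bounded set. Comparison with $w_0$ gives
$\int_J|\bar w|^2\le Ch\beta^q$. The first variation at $\bar x$ has the
form $\int_J\langle\LL_w+\psi,\delta w\rangle$. Here $\psi$ is a sum of
iterated integrals of the components of $\LL_y$, so
$|\psi|\le Ch\varrho^q\le1$.

The boundary data prescribe the first $m$ moments of $\bar w$, and $w_0$
satisfies the constraint strictly. By the Lagrange multiplier rule,
there is a vector polynomial $p$ of degree less than $m$ such that,
almost everywhere, $p-\psi-\LL_w$ lies in the normal cone to the ball of
radius $\varrho$ at $\bar w$.

On at least half of $J$ we have $|\bar w|\le C\beta^{q/2}<\varrho$, and
there $|p|\le C\beta^{q(q-1)/2}$. By Remez's inequality, such a bound
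holds on all of $J$. From
\[
\mu|\bar w|^2-C|\bar w|\le\langle\LL_w,\bar w\rangle
\le\langle p-\psi,\bar w\rangle
\]
we get $|\bar w|\le C\beta^{q(q-1)/2}<\varrho$. The constraint is
therefore inactive, and the first variation vanishes for all variations
with zero boundary data.

Put $\delta y=y-\bar y$ and $\delta w=w-\bar w$, so that
$\|\delta y\|_2\le Ch\|\delta w\|_2$. Use uniform convexity in $w$ at
$(y,\bar w)$, and then Taylor's formula in $y$. Since $x$ is a minimizer
on $J$, we obtain
\begin{align*}
0&\ge\frac\mu2\|\delta w\|_2^2-C\varrho^q
\bigl(\|\delta y\|_2^2+\|\delta y\|_2\|\delta w\|_2\bigr)\\
&\ge\Bigl(\frac\mu2-Ch^{1/2}\Bigr)\|\delta w\|_2^2 .
\end{align*}
For small $h$ this gives $x=\bar x$ on $J$, which proves the claim.
\end{proof}

\section{Conclusions}

For regular scalar first-order problems, autonomy removes singularities
and polynomial dependence makes them countable. At higher order, the two
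properties together still allow fractal singular sets. For $m$ and $n$
as in Theorem~\ref{main}, the supremum of their dimensions over
uniformly convex polynomial Lagrangians is exactly one, and it is not
attained. The singularities cannot be removed by a small change in the
boundary data or by accepting a small excess of energy.

For autonomous systems, order two is the least possible, by
\cite{CV85}. We do not claim that order ten in the scalar case, or seven
unknowns at order two, is optimal. In particular, we do not know whether
a scalar second-order polynomial problem can have an uncountable
singular set.

\begin{thebibliography}{99}

\bibitem{Adler} A. Adler, Some recursively unsolvable problems in
analysis, \emph{Proc. Amer. Math. Soc.} 22 (1969), 523--526.

\bibitem{BM} J. M. Ball and V. J. Mizel, One-dimensional variational
problems whose minimizers do not satisfy the Euler--Lagrange equation,
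\emph{Arch. Rational Mech. Anal.} 90 (1985), 325--388.

\bibitem{BBM} J. Bernis, P. Bettiol and C. Mariconda, Higher order
problems in the calculus of variations: Du Bois-Reymond condition and
regularity of minimizers, \emph{J. Convex Anal.} 27 (2020), 179--204.

\bibitem{CM} C.-W. Cheng and V. J. Mizel, On the Lavrentiev phenomenon
for autonomous second-order integrands, \emph{Arch. Rational Mech.
Anal.} 126 (1994), 21--33.

\bibitem{CV85} F. H. Clarke and R. B. Vinter, Regularity properties of
solutions to the basic problem in the calculus of variations,
\emph{Trans. Amer. Math. Soc.} 289 (1985), 73--98.

\bibitem{CV86} F. H. Clarke and R. B. Vinter, Regularity of solutions to
variational problems with polynomial Lagrangians, \emph{Bull. Polish
Acad. Sci. Math.} 34 (1986), 73--81.

\bibitem{CV90} F. H. Clarke and R. B. Vinter, A regularity theory for
variational problems with higher order derivatives, \emph{Trans. Amer.
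Math. Soc.} 320 (1990), 227--251.

\bibitem{Davie} A. M. Davie, Singular minimisers in the calculus of
variations in one dimension, \emph{Arch. Rational Mech. Anal.} 101
(1988), 161--177.

\bibitem{DL} J. Denef and L. Lipshitz, Decision problems for
differential equations, \emph{J. Symbolic Logic} 54 (1989), 941--950.

\bibitem{Ferriero} A. Ferriero, The approximation of higher-order
integrals of the calculus of variations and the Lavrentiev phenomenon,
\emph{SIAM J. Control Optim.} 44 (2005), 99--110.

\bibitem{Gratwick} R. Gratwick, Singular sets and the Lavrentiev
phenomenon, arXiv:1503.06694.

\bibitem{Mania} B. Mani\`a, Sopra un esempio di Lavrentieff,
\emph{Boll. Un. Mat. Ital.} 13 (1934), 147--153.

\bibitem{Sarychev} A. V. Sarychev, First- and second-order integral
functionals of the calculus of variations which exhibit the Lavrentiev
phenomenon, \emph{J. Dynam. Control Systems} 3 (1997), 565--588.

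\bibitem{ST} A. V. Sarychev and D. F. M. Torres, Lipschitzian regularity
of minimizers for optimal control problems with control-affine dynamics,
\emph{Appl. Math. Optim.} 41 (2000), 237--254.

\bibitem{SAT} M. R. Sidi Ammi and D. F. M. Torres, Regularity of
solutions to higher-order integrals of the calculus of variations,
arXiv:0707.2816.

\end{thebibliography}

\end{document}
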